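# Complete Axioms for the Independences of a Fixed Target in Uncertainty Theories

Claude

*Autonomous unpublished manuscript*

## Abstract

Shenoy proved that conditional independence in a valuation-based system (VBS) is a semi-graphoid, and that it is a graphoid when the joint valuation is positive. Apart from symmetry, each graphoid axiom relates statements with a common first argument, which we call the target. This paper determines all laws of that form. In general, contraction must be replaced by a stronger rule, called zigzag, which has no basis with a bounded number of premises. Decomposition, weak union, and zigzag exactly characterize the independences of a target in a VBS. For positive valuations, the graphoid axioms give an exact characterization, and every pattern they permit is realized by a nondogmatic Dempster-Shafer belief function. In particular, Studený's cyclic rules fail for belief functions. With two targets, every VBS obeys a rule that the graphoid axioms do not imply.

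## 1 INTRODUCTION

Valuation-based systems (VBS) describe uncertainty calculi through three operators: combination, marginalization, and removal. Shenoy [1992, 1994] defined conditional independence in a VBS by factorization. He proved that it satisfies symmetry, decomposition, weak union, and contraction, and that it satisfies intersection if the joint valuation is positive.

Later work established such properties in other settings. Kohlas [2003] treats regular valuation algebras, Hannula [2023] treats relations over positive cancellative semirings, and Ben Yaghlane, Smets, and Mellouli [2002] treat belief functions. Kłopotek [2017] examines the positivity assumption for belief functions.

In particular calculi the graphoid axioms are known to be incomplete. Studený [1992] showed that, for $N\ge3$ and indices modulo $N$, probabilistic independence obeys the *cyclic rule*

$$Z\perp X_{i+1}\mid X_i\ \text{ for all } i\quad\Longrightarrow\quad Z\perp X_i\mid X_{i+1}\ \text{ for all } i. \tag{1}$$

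The same rule holds for database relations and for Spohn's epistemic beliefs [Studený 1993, 1995]. The general implication problem in probability theory is undecidable [Li 2023, Kühne and Yashfe 2022], so effective complete systems are sought for classes of statements. Geiger and Pearl [1993] give one for saturated statements. The result closest to ours is that of Sagiv and Walecka [1982]. They found a complete calculus for embedded multivalued dependencies with one side fixed, and showed that it needs rules of unbounded length.

Which laws follow from the axioms of VBS? We answer this for statements $r\perp s\mid t$ with a fixed *target* $r$. This class contains decomposition, weak union, contraction, intersection, and rule (1). Its laws are generated by decomposition, weak union, and a rule that we call *zigzag*. For positive valuations they are generated by the graphoid axioms. Both assertions come with representation theorems, so for a fixed target Shenoy's theorem becomes a necessary and sufficient condition.

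Does a familiar calculus attain this bound? Probability theory does not, because of (1). We show that Dempster-Shafer theory does: every fixed-target pattern permitted by the graphoid axioms occurs for a nondogmatic belief function on finite frames.

The paper is arranged as follows. Section 2 gives the axioms that we use and two calculi that satisfy them. Section 3 proves the rules and states the main result, Theorem 3.3. Sections 4 and 5 construct the valuations needed for its converse parts. Section 6 concludes.

## 2 VALUATION-BASED SYSTEMS

By a VBS we mean a system satisfying all the axioms of [Shenoy 1992, section 2]. We write $\ominus$ for its removal operator. The rules of section 3 need only the following part of that structure.

**Basic Axioms** There is a finite set $\mathcal X$ of variables, and each valuation has a domain $s\subseteq\mathcal X$.

(A1) Combination $\oplus$ is commutative and associative. The domain of a combination is the union of the domains.

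(A2) A valuation $\sigma$ for $s$ has a marginal $\sigma^{\downarrow t}$ for each $t\subseteq s$. We have $\sigma^{\downarrow s}=\sigma$, and $(\sigma^{\downarrow t})^{\downarrow q}=\sigma^{\downarrow q}$ for $q\subseteq t$.

(A3) If $\rho$ is for $r$, $\sigma$ is for $s$, and $r\subseteq t\subseteq r\cup s$, then $(\rho\oplus\sigma)^{\downarrow t}=\rho\oplus\sigma^{\downarrow s\cap t}$.

(A4) Each $s$ has a valuation $\iota_s$ such that $\sigma\oplus\iota_s=\sigma$ for all $\sigma$ for $s$. Moreover, $\iota_r\oplus\iota_s=\iota_{r\cup s}$ and $\iota_s^{\downarrow t}=\iota_t$.

**Regular Valuations** Let $\tau$ be a valuation for $\mathcal X$, and write $\tau_s$ for $\tau^{\downarrow s}$. We call $\tau$ *regular* if for each $t$ there is a valuation $\chi_t$ for $t$ with $\tau\oplus\tau_t\oplus\chi_t=\tau$. This is the notion of Kohlas [2003], imposed here on the joint valuation alone. By (A3), it implies

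$$\tau_s\oplus\tau_t\oplus\chi_t=\tau_s\qquad(t\subseteq s). \tag{2}$$

A valuation $\sigma$ for $s$ is *invertible* if $\sigma\oplus\sigma'=\iota_s$ for some valuation $\sigma'$ for $s$.

**Lemma 2.1** In a VBS, the normal and zero valuations satisfy (A1)–(A4). Every normal $\tau$ is regular. If $\tau$ is positive proper normal, then all its marginals are invertible.

*Proof.* The labels in this proof refer to [Shenoy 1992]. Axioms C1–C3, M1, M2, and CM2 give (A1)–(A3). Lemma 2.1(v) gives $\iota_r\oplus\iota_s=\iota_{r\cup s}$, and hence $\iota_s^{\downarrow t}=\iota_t\oplus\iota_{s-t}^{\downarrow\emptyset}=\iota_t$.

Put $\chi_t=\iota_t\ominus\tau_t$. Axiom CR and Lemma 2.1(i) give $\tau\oplus\chi_t=\tau\ominus\tau_t$. Lemma 2.3(viii) states that $(\tau\ominus\tau_t)\oplus\tau_t=\tau$, so $\tau$ is regular. If $\tau$ is positive, then so is $\tau_t$ by M6. In that case $\tau_t\oplus\chi_t=\tau_t\ominus\tau_t=\iota_t$ by Lemma 2.3(v). ∎

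The factors in a factorization of a normal valuation can be normalized by combining them with $\iota_\emptyset$. The restriction to normal and zero valuations therefore does not affect independence.

**Belief Functions** Give each variable a finite frame, and let $W_s$ be the product of the frames in $s$. A valuation for $s$ is a real *mass function* $m$ on the nonempty subsets of $W_s$. It is equivalently described by its *commonality function* $Q(A)=\sum_{R\supseteq A}m(R)$. Combination multiplies commonalities, each evaluated at the appropriate projection of $A$. Marginalization transfers the mass of a set to its projection. The identity $\iota_s$ puts mass 1 on $W_s$. These operators satisfy (A1)–(A4). We omit Dempster's normalization, since constants can be absorbed into factors.

A *belief function* is given by nonnegative masses with total 1. It is *nondogmatic* if the whole frame has positive mass. The commonality $Q_t$ of its marginal satisfies $Q_t(A^{\downarrow t})\ge Q(A)\ge0$. Hence every belief function is regular: let $\chi_t$ have commonality $1/Q_t$ where $Q_t\neq0$, and 0 elsewhere. A nondogmatic belief function has positive commonalities, so its marginals are invertible.

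**Asymptotic Probabilities** On finite frames, the probability distributions and the zero functions form a VBS. Combination is pointwise multiplication, and removal is pointwise division with $x/0=0$. Both are followed by normalization when the result is nonzero. Marginalization is summation.

Now choose finite frames for each $n=1,2,\dots$, and fix a free ultrafilter on the positive integers. “For almost all $n$” refers to this ultrafilter. A valuation for $s$ is a sequence $(\sigma_n)$, where $\sigma_n$ is a distribution or the zero function on the $n$th frame for $s$. Two sequences are identified if, for each $\varepsilon>0$,

$$e^{-\varepsilon}\sigma_n\le\sigma_n'\le e^{\varepsilon}\sigma_n\quad\text{pointwise, for almost all } n.$$

The operators act term by term. A valuation is zero if almost all its terms are zero, and is proper normal otherwise. It is positive if almost all its terms are strictly positive.

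**Lemma 2.2** Asymptotic probabilities form a VBS.

*Proof.* Products, quotients, sums, and normalization enlarge a uniform bound on log-ratios by at most a constant factor. The operators are therefore well defined. So are the zero and positive classes, because identified sequences have the same supports for almost all $n$.

Axioms that are equations or closure properties of these classes are inherited term by term. The identities $\iota_s$, the equation $\rho\oplus(\rho\ominus\rho)=\rho$, and the uniqueness of the normal valuation for $\emptyset$ are inherited as well. Two requirements remain.

Axiom CM1 says that an identity for $\sigma^{\downarrow t}$ is an identity for $\sigma$. This follows from the inherited equation $\sigma=(\sigma\ominus\sigma^{\downarrow t})\oplus\sigma^{\downarrow t}$. Finally, a positive $\sigma$ for $s$ must have a unique identity. Since $\sigma\ominus\sigma=\iota_s$, the equation $\sigma\oplus\delta=\sigma$ gives $\delta=(\delta\oplus\sigma)\ominus\sigma=\iota_s$. ∎

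## 3 CONDITIONAL INDEPENDENCE AND THE ZIGZAG RULE

**Definition 3.1** (*Conditional Independence* [Shenoy 1992]) For disjoint $r,s,t$, write $r\perp s\mid t$ if $\tau_{r\cup s\cup t}=\alpha\oplus\beta$ for some valuations $\alpha$ for $r\cup t$ and $\beta$ for $s\cup t$.¹

Symmetry is immediate. Fix a nonempty target $r$, and put $u=\mathcal X-r$.

**Definition 3.2** (*Profile*) The *profile* of $\tau$ is the set of pairs $(a,b)$ such that $a\subseteq b\subseteq u$ and $r\perp(b-a)\mid a$.

For any set $I$ of pairs $a\subseteq b\subseteq u$, the graphoid axioms with first argument $r$ read as follows.

(P1) (*Triviality*) $(a,a)\in I$.

(P2) (*Decomposition and Weak Union*) If $(a,c)\in I$ and $a\subseteq b\subseteq c$, then $(a,b),(b,c)\in I$.

(P3) (*Contraction*) If $(a,b),(b,c)\in I$, then $(a,c)\in I$.

(P4) (*Intersection*) If $(a,a\cup b),(b,a\cup b)\in I$, then $(a\cap b,a\cup b)\in I$.

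Let $\sim$ be the equivalence relation on subsets of $u$ generated by $I$. Thus $a\sim b$ when a path of pairs in $I$, traversed in either direction, joins $a$ to $b$. The additional rule is:

(Z) (*Zigzag*) If $a\subseteq b$ and $a\sim b$, then $(a,b)\in I$.

Paths of length zero give (P1), and ascending paths of length two give (P3).

For regular $\tau$ and $a\subseteq u$, define the *conditional* $\kappa_a=\tau_{r\cup a}\oplus\chi_a$. By (2), $\tau_a\oplus\kappa_a=\tau_{r\cup a}$.

**Lemma 3.1** Suppose (A1)–(A4) hold, $\tau$ is regular, and $a\subseteq b\subseteq u$. The following are equivalent.²

(i). $r\perp(b-a)\mid a$.

(ii). $\tau_{r\cup b}=\tau_b\oplus\kappa_a$.

(iii). $\tau_u\oplus\kappa_b=\tau_u\oplus\kappa_a$.

*Proof.* Suppose $\tau_{r\cup b}=\alpha\oplus\beta$, with $\alpha$ for $r\cup a$ and $\beta$ for $b$. By (A3),

$$\tau_b=\alpha^{\downarrow a}\oplus\beta,\qquad \tau_{r\cup a}=\alpha\oplus\beta^{\downarrow a},\qquad \tau_a=\alpha^{\downarrow a}\oplus\beta^{\downarrow a}.$$

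Hence $\tau_{r\cup b}\oplus\tau_a=\tau_b\oplus\tau_{r\cup a}$. Combining with $\chi_a$ and using (2) gives (ii). Conversely, (ii) is a factorization as required in (i).

Combining (ii) with $\tau_u\oplus\chi_b$ gives (iii). Marginalizing (iii) to $r\cup b$ gives (ii). ∎

**Theorem 3.1** (*Zigzag*) Under (A1)–(A4), the profile of a regular valuation satisfies (P2) and (Z).

*Proof.* By Lemma 3.1(iii), the valuation $\tau_u\oplus\kappa_a$ is constant along every path in the profile. The same lemma then gives (Z).

Let $(a,c)$ be in the profile, and let $a\subseteq b\subseteq c$. Marginalizing $\tau_{r\cup c}=\tau_c\oplus\kappa_a$ to $r\cup b$ shows that $(a,b)$ is in the profile. Now $b\sim a\sim c$, so (Z) gives $(b,c)$. ∎

**Theorem 3.2** (*Intersection*) If, in addition, $\tau_u$ is invertible, then the profile satisfies (P4).

*Proof.* Put $c=a\cup b$. The premises give $\tau_u\oplus\kappa_a=\tau_u\oplus\kappa_b$. Cancel $\tau_u$ and marginalize to $r\cup c$. This yields

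$$\iota_c\oplus\kappa_a=\iota_c\oplus\kappa_b=\iota_a\oplus\kappa_b.$$

Marginalizing to $r\cup a$ gives $\kappa_a=\iota_a\oplus\gamma$, where $\gamma=\kappa_b^{\downarrow r\cup(a\cap b)}$. Therefore $\tau_{r\cup c}=\tau_c\oplus\kappa_a=\tau_c\oplus\gamma$, which is the required factorization. ∎

Call a family of sets *convex* if it contains $b$ whenever it contains $a$ and $c$ with $a\subseteq b\subseteq c$.

**Lemma 3.2** If $I$ satisfies (P2) and (Z), then the classes of $\sim$ are convex. If $I$ satisfies (P1)–(P4), then it satisfies (Z), and each class has a least element.³

*Proof.* If $a\subseteq b\subseteq c$ and $a\sim c$, then (Z) gives $(a,c)\in I$, and (P2) gives $a\sim b$.

Now assume (P1)–(P4). If $(a,c),(b,c)\in I$, then (P2), (P4), and (P3) give $(a\cap b,c)\in I$. So there is a least set $c^\circ$ with $(c^\circ,c)\in I$.

Suppose $(a,c)\in I$. Then $c^\circ\subseteq a$, and (P2) gives $(c^\circ,a)\in I$, so $a^\circ\subseteq c^\circ$. Also (P3) gives $(a^\circ,c)\in I$, so $c^\circ\subseteq a^\circ$. Thus $a^\circ$ depends only on the class of $a$, and it is the least element of that class. Finally, if $a\subseteq c$ and $a\sim c$, then $c^\circ\subseteq a\subseteq c$, and (P2) gives $(a,c)\in I$. ∎

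The main result says that there are no further laws for a fixed target.

**Theorem 3.3** (*Characterization*) Let $I$ be a set of pairs $a\subseteq b\subseteq u$.

(i). $I$ is the profile of a proper normal valuation in some VBS if and only if it satisfies (P2) and (Z).

(ii). $I$ is the profile of a positive proper normal valuation in some VBS if and only if it satisfies (P1)–(P4).

(iii). $I$ is the profile of a nondogmatic belief function on finite frames if and only if it satisfies (P1)–(P4).

*Proof.* Necessity follows from section 2 and Theorems 3.1 and 3.2. Sufficiency follows from Lemma 3.2 and Theorems 4.1 and 5.1 below. ∎

**Corollary 3.1** (*No Bounded Basis*) No system of fixed-target rules with a bounded number of premises characterizes the profiles of proper normal valuations in VBS.

*Proof.* Let $u=\{X_1,\dots,X_N\}$, with $N\ge3$ and indices modulo $N$. Consider the $2N$ pairs

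$$(\{X_i\},\{X_i,X_{i+1}\}),\qquad(\{X_{i+1}\},\{X_i,X_{i+1}\}).$$

They form a cycle, so any $2N-1$ of them imply the last by (Z). Any collection of at most $2N-2$ of them, together with the trivial pairs, satisfies (P2) and (Z), and so is a profile. A collection of $2N-1$ of them, together with the trivial pairs, is therefore closed under every valid rule with fewer than $2N-1$ premises. Yet it is not a profile. ∎

In particular, Theorem 3.1 is strictly stronger than decomposition, weak union, and contraction.

**Corollary 3.2** (*Decidability*) In each of the three settings of Theorem 3.3, implication between statements with a fixed target is decidable in polynomial time.

*Proof.* Let the premises be $(a_i,b_i)$. Initially place each index in its own group. The *span* of a group $C$ consists of the sets $c$ with $a_i\subseteq c\subseteq b_j$ for some $i,j\in C$. In settings (ii) and (iii), replace $a_i$ in this definition by $\bigcap_{i\in C}a_i$. Merge two groups whenever their spans meet. Spans meet exactly when the union of a lower bound from each is contained in an upper bound from each, so this takes polynomial time.

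By Lemma 3.2 and induction, each span lies within one class of any profile containing the premises. Conversely, the final spans are disjoint and convex, and in settings (ii) and (iii) they have least elements. The trivial pairs and the nested pairs within spans therefore satisfy the relevant rules, and form a profile. Hence $(a,b)$ is implied exactly when $a=b$ or both sets lie in one final span. ∎

The next theorem shows that the fixed target cannot be dropped from parts (ii) and (iii).⁴

**Theorem 3.4** (*Two Targets*) Suppose (A1)–(A4) hold, $\tau$ is regular, and $r,s,t,v$ are disjoint. If

$$r\perp s\mid t,\qquad r\perp t\mid v,\qquad s\perp v\mid t,\qquad s\perp v\mid\emptyset,$$

then $r\perp s\mid\emptyset$. This rule does not follow from the graphoid axioms.

*Proof.* Let $\kappa$ be the conditional for $s$ given $t$, and let $\lambda$ be the conditional for $r$ given $v$. Put $\rho=\tau_{t\cup v}\oplus\kappa\oplus\lambda$. By Lemma 3.1,

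$$\rho=\tau_{r\cup t\cup v}\oplus\kappa=\tau_{s\cup t\cup v}\oplus\lambda.$$

Deleting $v$ from the first expression gives $\tau_{r\cup t}\oplus\kappa=\tau_{r\cup s\cup t}$. Hence $\rho^{\downarrow r\cup s}=\tau_{r\cup s}$. Write $\tau_{s\cup v}=\alpha\oplus\beta$, with $\alpha$ for $s$ and $\beta$ for $v$. Deleting $t$ and then $v$ from the second expression gives $\rho^{\downarrow r\cup s}=\alpha\oplus(\beta\oplus\lambda)^{\downarrow r}$, as required.

For the last assertion, take the four sets to be singletons. Decomposition and weak union yield only the premises and trivial statements. Intersection needs two different premises on the same three variables, and there are none. Contraction would have to use $s\perp v\mid\emptyset$ together with a statement about $s$ given $v$, or about $v$ given $s$. There is no such premise. ∎

---

¹ As in Shenoy's Definition 3.3, the factors are arbitrary valuations. For belief functions they may have negative masses. We do not study the stricter notion, used for example in [Shenoy 2023], in which the factors are themselves belief functions.

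² The equivalence of (i) and (ii) is part of Lemma 3.4 of [Shenoy 1992]. See also [Kohlas 2003].

³ The least element is the Markov boundary. Its uniqueness under intersection is classical [Pearl 1988].

⁴ In probability theory, four-variable rules of this kind are known [Matúš and Studený 1995], as is the device of passing to another distribution with the same marginals.

## 4 REALIZATION IN A VALUATION-BASED SYSTEM

Throughout this section and the next, $I$ satisfies (P2) and (Z). Let $\mathcal B$ be the family of nonempty sets that are minimal in their classes. For each $a\subseteq u$, fix $a^\circ\subseteq a$ that is minimal in the class of $a$. Thus $a^\circ\in\mathcal B\cup\{\emptyset\}$. Write $\mathcal B(a)=\{p\in\mathcal B:p\subseteq a\}$.

Choose one variable $Z\in r$ and give it two values. The other variables in $r$ get one-point frames.

**Sharing** We attach a quantity to each $p\in\mathcal B$ so that it can be read from $a$ exactly when $p\subseteq a$. This is standard additive secret sharing; see [Benaloh and Leichter 1988].

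Let $G$ be a finite abelian group. A value of $X\in u$ is a list of elements $w_{X,p}\in G$, one for each $p\in\mathcal B$ containing $X$. Define

$$\pi_a:W_a\to G^{\mathcal B(a)},\qquad \pi_a(w)_p=\sum_{X\in p}w_{X,p}.$$

This map is a surjective homomorphism.

**Lemma 4.1** For $x\in G^{\mathcal B}$, projection to $W_a$ maps $\pi_u^{-1}(x)$ onto $\pi_a^{-1}(x|_{\mathcal B(a)})$. All fibers of this map have the same size, which does not depend on $x$.

*Proof.* For each $p\not\subseteq a$, the shares held by $p-a$ can be chosen in $|G|^{|p-a|-1}$ ways to produce the sum $x_p$. ∎

**Positions** Fix $n\ge1$. A *position* is a vector $x\in\{0,1/n,\dots,1\}^{\mathcal B}$. We also put $x_\emptyset=0$. A position is *exact* if $x_p=x_q$ whenever $p\sim q$. It is *admissible* if $|x_p-x_q|\le4/n$ whenever $p\sim q$. A set $a\subseteq u$ is *open at* $x$ if

$$|x_{a^\circ}-x_{u^\circ}|>5/n.$$

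The key step is to rank positions so that an open set always permits an improvement that is invisible from that set.

**Lemma 4.2** There are a set $\Omega$ of admissible positions and a function $\operatorname{rk}:\Omega\to\{0,1,2,\dots\}$ with the following properties.

(i). Every exact position belongs to $\Omega$.

(ii). If $a$ is open at $x\in\Omega$, then some $x'\in\Omega$ agrees with $x$ on $\mathcal B(a)$ and satisfies $\operatorname{rk}(x')<\operatorname{rk}(x)$.

*Proof.* We use the usual ranking for a finite reachability game. Let $\Omega_0$ consist of the admissible positions with no open set. Let $\Omega_{j+1}$ consist of the admissible $x$ such that, for every $a$ open at $x$, some member of $\Omega_j$ agrees with $x$ on $\mathcal B(a)$. These sets increase and stabilize at a set $\Omega$. Let $\operatorname{rk}(x)$ be the least $j$ with $x\in\Omega_j$. Then (ii) holds.

Every admissible $x\notin\Omega$ has an open set $a$ such that no position agreeing with $x$ on $\mathcal B(a)$ lies in $\Omega$. Suppose an exact position lies outside $\Omega$. Starting there, we can play infinitely many rounds of the following kind. Such an open set $a$ is selected, and we move to any admissible position of our choice that agrees with the current one on $\mathcal B(a)$. We will specify our choices so as to reach a contradiction.

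We maintain an auxiliary vector $y=(y_a)_{a\subseteq u}$ with entries in $[0,1]$. It is constant on classes and has $y_\emptyset=0$. Initially $y_a=x_{a^\circ}$. For $c\subseteq u$, define

$$y^c_a=\begin{cases}y_a&\text{if } a \text{ is equivalent to a subset of } c,\\ y_c&\text{otherwise.}\end{cases}$$

This vector is again constant on classes. Clearly $y^c_a=y_a$ for $a\subseteq c$. By convexity, $y^c_a=y_c$ for $a\supseteq c$. Put $\theta=2^{-|u|}/n$. A *$c$-drift* replaces $y$ by $(1-\theta)y+\theta y^c$.

For each $c\subsetneq u$ we also keep a list $K_c\subseteq u-c$, initially empty. When $a$ is selected, we take three steps.

1. Add the variables of $u-(a\cup c)$ to $K_c$, for every $c$.
2. For each $c$ with $K_c=u-c$, in some fixed order, perform a $c$-drift and empty $K_c$.
3. For each $p\in\mathcal B$ with $p\not\subseteq a$, reset $x_p$ to a grid point nearest to $y_p$.

*The positions remain admissible.* Consider the rounds since $x_p$ was last reset, or since the start if it never was. Every set selected in those rounds contains $p$. If $p\subseteq c$, then a $c$-drift does not change $y_p$. If $p\not\subseteq c$, then some variable of $p-c$ is never added to $K_c$ during those rounds, so at most one $c$-drift occurs. Each drift changes $y_p$ by at most $\theta$. Therefore, after every round,

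$$|x_p-y_p|\le\frac1{2n}+2^{|u|}\theta\le\frac2n. \tag{3}$$

Since $y$ is constant on classes, $x$ is admissible.

*The play cannot be infinite.* Let $c$ be the set of variables that belong to all but finitely many selected sets. Since $u$ is never open, $c\ne u$. Each variable outside $c$ is omitted infinitely often, so infinitely many $c$-drifts occur. If $c'\not\supseteq c$, then some variable of $c-c'$ is added to $K_{c'}$ only finitely often, so only finitely many $c'$-drifts occur.

From some round onward, then, every selected set contains $c$, and every drift is a $c'$-drift with $c'\supseteq c$. Put

$$\Delta=\max_{b\supseteq c}|y_b-y_c|.$$

Such a drift leaves $y_c$ fixed. It does not increase $\Delta$, because $y_b^{c'}$ is either $y_b$ or $y_{c'}$. A $c$-drift multiplies $\Delta$ by $1-\theta$. Hence eventually $\Delta\le1/(2n)$. By (3), we then have $|x_{a^\circ}-x_{u^\circ}|\le5/n$ for every $a\supseteq c$. No such $a$ is open, which is a contradiction. ∎

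**Theorem 4.1** If $I$ satisfies (P2) and (Z), then it is the profile of a proper normal valuation in a VBS of asymptotic probabilities. If $I$ satisfies (P1)–(P4), this valuation can be taken positive.

*Proof.* For each $n$, identify the grid with the cyclic group $G$ of order $n+1$, and use the frames of the sharing construction. Define a distribution $P_n$ in three steps.

1. Draw $x\in\Omega$ with probability proportional to $(n|\Omega|)^{-\operatorname{rk}(x)}$.
2. Draw $w$ uniformly from $\pi_u^{-1}(x)$.
3. Given $x$ and $w$, let $Z=1$ with probability $(1+x_{u^\circ})/3$, and let $Z=0$ otherwise.

Let $\tau$ be the valuation represented by the distributions of $(Z,w)$.

Fix $a\subseteq u$ and a value $w_a$ of positive probability. By Lemma 4.1, conditioning $x$ on $w_a$ is the same as conditioning it on its restriction to $\mathcal B(a)$. In particular, $x_{a^\circ}$ is determined. Among the positions in $\Omega$ with this restriction, $a$ is not open at those of least rank, by Lemma 4.2(ii). The others have total conditional probability at most $1/n$. So the conditional mean of $x_{u^\circ}$ is within $6/n$ of $x_{a^\circ}$, and

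$$\left|P_n(Z=1\mid w_a)-\frac{1+x_{a^\circ}}3\right|\le\frac2n. \tag{4}$$

Let $a\subseteq b$. The two sides of Lemma 3.1(ii) are represented by

$$P_n(w_b)P_n(z\mid w_b)\qquad\text{and}\qquad P_n(w_b)P_n(z\mid w_a).$$

All conditional probabilities here lie in $[1/3,2/3]$.

If $a\sim b$, then admissibility and (4) show that the two conditional probabilities differ by at most $6/n$ throughout the support. Their ratio tends uniformly to 1, so $(a,b)$ is in the profile of $\tau$.

If $a\not\sim b$, then at least one of their two classes does not contain $\emptyset$. Take the exact position that is 1 on that class and 0 elsewhere. It belongs to $\Omega$. At any corresponding $w$, the conditional probabilities differ by at least $1/3-4/n$. Hence $(a,b)$ is not in the profile. By (Z), the profile equals $I$.

Under (P1)–(P4), each class has only one minimal set, so every position is exact. Then $\Omega$ is the whole grid, and every $P_n$ is strictly positive. ∎

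## 5 REALIZATION BY BELIEF FUNCTIONS

The valuations of section 4 use frames of unbounded size. For belief functions, a single finite choice of frames suffices.

In this section $I$ satisfies (P1)–(P4). Thus $a^\circ$ is the least element of the class of $a$, and for $a\subseteq b$,

$$(a,b)\in I\iff a^\circ=b^\circ. \tag{5}$$

**Rows and Columns** Take $G=\mathbb Z_k\times\mathbb Z_k$, where $k\ge2$ will be chosen large. Let $V$ be the real span of four linearly independent mass functions on $G$:

- $\mu_+$ gives mass $1/k$ to each row;
- $\mu_-$ gives mass $1/k$ to each column;
- $\mu_0$ gives mass $1/k^2$ to each singleton;
- $\mu_*$ gives mass $1/k^2$ to $G$.

For nonempty $B\subseteq G$, put $h(B)=1$ if $|B|\ge2$ and $B$ lies in a row. Put $h(B)=-1$ if $|B|\ge2$ and $B$ lies in a column. Otherwise put $h(B)=0$.

Let $H$ be the linear operator that multiplies commonalities by $h$. The commonality of $\mu_+$ is $1/k$ on nonempty subsets of rows and 0 elsewhere, and similarly for $\mu_-$ and columns. That of $\mu_0$ is $1/k^2$ on singletons and 0 elsewhere. That of $\mu_*$ is constantly $1/k^2$. Consequently,

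$$H\mu_+=\mu_+-k\mu_0,\qquad H\mu_-=-\mu_-+k\mu_0,\qquad H\mu_0=0,\qquad H\mu_*=(\mu_+-\mu_-)/k.$$

For $\mu=\sum_f\xi_f\mu_f$, define four linear functionals:

$$\begin{aligned}
\ell_0(\mu)&=\xi_++\xi_-+\xi_0+\xi_*/k^2,&\qquad \ell_1(\mu)&=\xi_+-\xi_-,\\
\ell_2(\mu)&=\xi_++\xi_-+2\xi_*/k,&\ell_3(\mu)&=\xi_*.
\end{aligned}$$

They form a basis of the dual of $V$, and $\ell_0$ is total mass. Substitution gives

$$\ell_0H=(1-k)\ell_1,\qquad \ell_1H=\ell_2,\qquad \ell_2H=\ell_1,\qquad \ell_3H=0. \tag{6}$$

The large factor $1-k$ will let us impose all the required equations by a small perturbation of a product measure.

**Products** Use the frames of the sharing construction for this $G$, and put $V_a=\bigotimes_{p\in\mathcal B(a)}V$. Interpret $\bigotimes_p\nu_p\in V_a$ as the mass function giving mass $\prod_p\nu_p(R_p)$ to $\pi_a^{-1}(\prod_pR_p)$. Extend this interpretation linearly.

For nonempty $A\subseteq W_a$, let $A_p$ be its image under the $p$th coordinate of $\pi_a$. The commonality of $\bigotimes_p\nu_p$ at $A$ is the product of the commonalities of the $\nu_p$ at $A_p$. Thus the operator $H_p$, which applies $H$ to the $p$th factor, multiplies commonalities by $h(A_p)$. Put $H_\emptyset=0$ and $h(A_\emptyset)=0$.

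By Lemma 4.1, marginalization from $u$ to $a$ applies $\ell_0$ to each factor outside $\mathcal B(a)$. In particular, it commutes with $H_{a^\circ}$.

**Lemma 5.1** For all sufficiently large $k$, there is $m\in V_u$ of total mass 1, with all coefficients in the product basis strictly positive, such that

$$(H_{u^\circ}m)^{\downarrow a}=H_{a^\circ}(m^{\downarrow a})\qquad\text{for every } a\subseteq u. \tag{7}$$

*Proof.* For $e\in\{0,1,2,3\}^{\mathcal B}$, put

$$\ell_e=\bigotimes_p\ell_{e_p},\qquad s(e)=\bigcup\{p:e_p\ne0\}.$$

We specify $m$ through the numbers $M(e)=\ell_e(m)$, which may be chosen freely. Write $M_p(e)=\ell_e(H_pm)$, and let $e[p\to j]$ denote $e$ with its $p$th entry replaced by $j$. By (6),

$$M_p(e)=\begin{cases}
(1-k)M(e[p\to1])&\text{if } e_p=0,\\
M(e[p\to2])&\text{if } e_p=1,\\
M(e[p\to1])&\text{if } e_p=2,\\
0&\text{if } e_p=3,
\end{cases}\tag{8}$$

and $M_\emptyset(e)=0$.

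An element of $V_a$ is determined by the functionals $\ell_e$ with $s(e)\subseteq a$. It therefore suffices to arrange that

$$M_{a^\circ}(e)=M_{s(e)^\circ}(e)\qquad\text{whenever } s(e)\subseteq a. \tag{9}$$

Indeed, applying (9) to both $a$ and $u$ gives (7).

*Definition of $M$.* Call an index $d$ *forced* if $p=s(d)^\circ$ is nonempty, $d_p=1$, and $e=d[p\to0]$ satisfies $s(e)\subsetneq s(d)$. In that case $d$ determines both $p$ and $e$. With $q=s(e)^\circ$, set

$$M(d)=\frac{M_q(e)}{1-k}, \tag{10}$$

where the numerator is expanded by (8). For every other $d$, set

$$M(d)=\prod_{p\in\mathcal B}\gamma_{d_p},\qquad(\gamma_0,\gamma_1,\gamma_2,\gamma_3)=(1,0,2/3,1).$$

Since $q\subseteq s(e)$, the right side of (10) involves at most one value of $M$, at an index $d'$ with $s(d')=s(e)$. The definition is thus a recursion on $|s(d)|$. The zero index is not forced, so $m$ has total mass 1.

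*Verification of (9).* Let $s(e)\subseteq a$, and put $p=a^\circ$. If $p\subseteq s(e)$, then convexity gives $s(e)^\circ=p$, and (9) is trivial. Otherwise $p\neq\emptyset$ and $e_p=0$. Put $d=e[p\to1]$. Then $p\subseteq s(d)\subseteq a$, so $s(d)^\circ=p$. Also $s(e)\subsetneq s(d)$. Hence $d$ is forced, and (8) and (10) give (9).

*Positivity.* We claim that, as $k\to\infty$,

$$M(d)=\prod_p\gamma_{d_p}+O(1/k)\qquad\text{for all } d. \tag{11}$$

Use induction on $|s(d)|$. Only forced indices need attention. For these the product is zero, because some entry equals 1. If $q=\emptyset$ in (10), then $M(d)=0$. If $e_q\ne0$, then the numerator is bounded, by (8) and induction. If $e_q=0$, then $M(d)=M(e[q\to1])$. This is $O(1/k)$ by induction, since that index has an entry equal to 1. This proves (11).

As $k\to\infty$, the matrix of $\ell_0,\dots,\ell_3$ converges to an invertible matrix. The limit maps $(\xi_+,\xi_-,\xi_0,\xi_*)=(1/3,1/3,1/3,1)$ to $(1,0,2/3,1)$. By (11), the coefficients of $m$ therefore converge to products of the numbers $1/3$ and $1$. There are $4^{|\mathcal B|}$ coefficients, independently of $k$, so all are positive for large $k$. ∎

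**Theorem 5.1** If $I$ satisfies (P1)–(P4), then it is the profile of a nondogmatic belief function on finite frames.

*Proof.* Take $m$ from Lemma 5.1, and put $m'=H_{u^\circ}m$. Choose $\varepsilon>0$ so small that $m\pm\varepsilon m'$ have positive coefficients. Let $W_Z=\{1,-1\}$. Define $\tau$ by assigning

$$\tfrac12m(R)\ \text{ to } W_Z\times R,\qquad \tfrac14\bigl(m(R)+z\varepsilon m'(R)\bigr)\ \text{ to } \{z\}\times R\quad(z=\pm1).$$

These masses are nonnegative and sum to 1. The coefficient of $\bigotimes_p\mu_*$ in $m$ is positive, so $\tau$ is nondogmatic.

The marginal $\tau_a$ is $m^{\downarrow a}$. By (7), $\tau_{r\cup a}$ is given by the same formula as $\tau$, with $m^{\downarrow a}$ and $H_{a^\circ}(m^{\downarrow a})$ in place of $m$ and $m'$.

Consider a nonempty subset of $W_Z\times W_a$, with projections $C\subseteq W_Z$ and $A\subseteq W_a$. Divide its commonality under $\tau_{r\cup a}$ by the commonality of $A$ under $\tau_a$. The result is the commonality of $\kappa_a$, namely

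$$\frac12\quad\text{if } C=W_Z,\qquad\qquad \frac{3+z\varepsilon\, h(A_{a^\circ})}4\quad\text{if } C=\{z\}.$$

Since $\tau_u$ has positive commonalities, Lemma 3.1(iii) shows that $(a,b)$ is in the profile exactly when $h(A_{a^\circ})=h(A_{b^\circ})$ for all nonempty $A\subseteq W_u$.

This holds if $a^\circ=b^\circ$. Otherwise let $p$ be one of these two sets that is nonempty. Let $A$ be the inverse image under $\pi_u$ of a product whose $p$th factor is a row and whose other factors are singletons. Then one side equals 1 and the other equals 0. By (5), the profile is $I$. ∎

All unwanted independences can also be removed.

**Corollary 5.1** (*Perfect Representation*) Suppose $r=\{Z\}$ and $I$ satisfies (P1)–(P4). There is a nondogmatic belief function whose nontrivial independences are exactly the nontrivial statements listed by $I$ and their symmetric versions.

*Proof.* By Lemma 3.1, a nondogmatic belief function satisfies $s\perp s'\mid t$ exactly when the ratio

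$$\frac{Q_{s\cup s'\cup t}\,Q_t}{Q_{s\cup t}\,Q_{s'\cup t}}$$

is identically 1.

Define a second belief function in which $Z$ has a one-point frame and the variables of $u$ have frame $\{0,1\}$. It gives mass $1/2$ to the all-zero configuration and mass $1/2$ to the whole frame. Its ratio is identically 1 if $s$ or $s'$ is $\{Z\}$. If both $s$ and $s'$ meet $u$, its ratio takes two values. It is 1 at the all-zero configuration, and it is 2 at the configuration that is 1 on $(s\cup s')\cap u$ and 0 elsewhere.

Take the product of this belief function with the one from Theorem 5.1, multiplying the frames variable by variable. The product is nondogmatic. At a product set, its ratio is the product of the two ratios. So the statements with target $Z$ are unchanged, and every statement in which both sides meet $u$ fails. ∎

**Corollary 5.2** (*Failure of the Cyclic Rule*) For each $N\ge3$, there is a nondogmatic belief function such that $Z\perp X_{i+1}\mid X_i$ holds for every $i$, while $Z\perp X_i\mid X_{i+1}$ holds for no $i$.

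*Proof.* Let $I$ consist of the trivial pairs and the pairs $(\{X_i\},\{X_i,X_{i+1}\})$. No two nontrivial pairs share a set, and each differs by one variable. Hence (P1)–(P4) hold, and Theorem 5.1 applies. ∎

## 6 CONCLUSION

For a fixed target, the laws of conditional independence in valuation-based systems are now known exactly. They are generated by decomposition, weak union, and zigzag in general, and by the graphoid axioms for positive valuations. Their soundness needs no removal operator. Their completeness holds even with all of Shenoy's axioms in force.

Nondogmatic belief functions realize every positive profile. They thus differ from probabilities, relations, and Spohn's epistemic beliefs, all of which obey the cyclic rule.

Two questions are not settled here. We have not characterized the full independence relation when the target varies, where Theorem 3.4 shows that further rules are needed. Nor have we characterized the profiles of arbitrary belief functions on finite frames. These satisfy (P2) and (Z), but they may obey additional rules.

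### References

Ben Yaghlane, B., P. Smets, and K. Mellouli (2002), “Belief function independence: II. The conditional case,” *International Journal of Approximate Reasoning*, 31, 31–75.

Benaloh, J., and J. Leichter (1988), “Generalized secret sharing and monotone functions,” *Advances in Cryptology: CRYPTO '88*, 27–35.

Geiger, D., and J. Pearl (1993), “Logical and algorithmic properties of conditional independence and graphical models,” *Annals of Statistics*, 21, 2001–2021.

Hannula, M. (2023), “Conditional independence on semiring relations,” arXiv:2310.01910.

Kłopotek, M. A. (2017), “On (anti)conditional independence in Dempster-Shafer theory,” arXiv preprint.

Kohlas, J. (2003), *Information Algebras: Generic Structures for Inference*, Springer.

Kühne, L., and G. Yashfe (2022), “On entropic and almost multilinear representability of matroids,” arXiv:2206.03465.

Li, C. T. (2023), “Undecidability of network coding, conditional information inequalities, and conditional independence implication,” *IEEE Transactions on Information Theory*, 69, 3493–3510.

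Matúš, F., and M. Studený (1995), “Conditional independences among four random variables I,” *Combinatorics, Probability and Computing*, 4, 269–278.

Pearl, J. (1988), *Probabilistic Reasoning in Intelligent Systems*, Morgan Kaufmann.

Sagiv, Y., and S. F. Walecka (1982), “Subset dependencies and a completeness result for a subclass of embedded multivalued dependencies,” *Journal of the ACM*, 29, 103–117.

Shenoy, P. P. (1992), “Conditional independence in uncertainty theories,” *Proceedings of the Eighth Conference on Uncertainty in Artificial Intelligence*, 284–291; arXiv:1303.5429.

Shenoy, P. P. (1994), “Conditional independence in valuation-based systems,” *International Journal of Approximate Reasoning*, 10, 203–234.

Shenoy, P. P. (2023), “On distinct belief functions in the Dempster-Shafer theory,” *Proceedings of Machine Learning Research*, 215, 426–437.

Studený, M. (1992), “Conditional independence relations have no finite complete characterization,” *Transactions of the 11th Prague Conference on Information Theory, Statistical Decision Functions and Random Processes*, vol. B, 377–396.

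Studený, M. (1993), “Formal properties of conditional independence in different calculi of AI,” *Symbolic and Quantitative Approaches to Reasoning and Uncertainty*, Lecture Notes in Computer Science 747, 341–348.

Studený, M. (1995), “Conditional independence and natural conditional functions,” *International Journal of Approximate Reasoning*, 12, 43–68.
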